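# Attainable Spectra and Stabilizability of Multilayer Networks with Homogeneous Linear Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of identical linear subsystems coupled through several layers are studied. Each layer has a fixed interface matrix and freely chosen weights (directed, of either sign, with self-loops), and the layers need not commute. For every subsystem and every set of interfaces, three barriers to assigning the spectrum are identified: 1) network-invariant modes; 2) a grouping of the other modes into clusters, which are indexed by an algebraic curve; and 3) finitely many conservation laws on that curve. We prove that this list is complete. In all sufficiently large sizes, a generic spectrum that respects the barriers is attained by a complex-weighted network of bounded degree. This yields a necessary and sufficient convex condition for the existence of a real network, of some size, that stabilizes or synchronizes the subsystems. For a generic subsystem of order at least four with at least two channels, two layers remove all three barriers.

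## I. Introduction

When identical subsystems $(C,A,B)$ are coupled through one weighted graph, the modes of the network are those of the matrices $A+\lambda BC$, where $\lambda$ runs over the eigenvalues of the graph. This fact underlies the master stability function [2], and the reduction by Hara, Kanno and Tanaka of stabilization by interconnection to stabilization by one complex gain [3]. Xue and Roy [1] used it to isolate the *network-invariant modes*, which no choice of weights can move. They showed that these modes obstruct controllability and include the decentralized fixed modes [4]. They also observed that rescaling a single channel can remove such a mode.

The last observation leads to the question answered here. If different channels, or more generally different interfaces, carry different graphs, which features of the spectrum remain beyond the reach of the network? The graphs can no longer be triangularized together, and invariant modes are not the whole answer. We obtain three main results.

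1. Apart from invariant modes, the spectrum of every network is encoded by a multiset of points on a *master curve*, which depends only on the subsystem and interfaces. The points obey finitely many conservation laws. For large complex-weighted networks, a generic multiset obeying these laws is attained, with boundedly many neighbors per node (Theorem 1).
2. A stabilizing real network exists if and only if the invariant modes are stable and no Bode-type sum rule is violated. The sum rules form a finite-dimensional space. The same condition decides synchronizability with signed weights (Theorem 2).
3. If the channels of a generic subsystem of order $n\ge4$ are split between two layers, then all $nN$ modes of a large $N$-node network can be assigned generically (Theorem 3). With one layer, the spectrum has only $N$ free parameters.

Earlier multilayer studies analyze a given network. They use special structure such as commuting layers [5], simultaneous block diagonalization [6], or a coupled set of variational equations [7]; see [8] for a recent survey. Controllability with multi-channel couplings is treated in [9], [10]. On the design side, the closest results are the pole-placement theorem of Brockett and Byrnes [11] and its extension to arbitrary subspaces of perturbations by Helton, Rosenthal and Wang [12]. These need a generic open-loop matrix, which $I_N\otimes A$ is not. To our knowledge, neither the attainable spectra nor stabilizability has been characterized for general noncommuting layers.

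Theorem 1 is a relative of Dixon's theorem that a generic plane curve is determinantal [13], and its proof is in the spirit of converses to Abel's theorem [14]. It relies on published results about linear pencils [15]–[17] and generalized Jacobians [18], which are stated where they are needed.

Section II gives the model, and Section III constructs the master curve. Section IV characterizes the attainable spectra. Section V develops the consequences.

## II. Model

Each of $N$ subsystems has a state $\mathbf x_i\in\mathbb R^n$, governed by
$$\dot{\mathbf x}_i=A\mathbf x_i+\sum_{k=1}^q\sum_{j=1}^N (G_k)_{ij}D_k\mathbf x_j .$$
The real $n\times n$ matrices $A,D_1,\dots,D_q$ are fixed and arbitrary. We call the tuple $G=(G_1,\dots,G_q)$ a *network of size $N$*. The assembled state matrix and its characteristic polynomial are
$$\mathcal A_G=I_N\otimes A+\sum_k G_k\otimes D_k,\qquad \chi_G(s)=\det(sI-\mathcal A_G).\tag{1}$$
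The model of [1] has $q=1$ and $D_1=BC$. We write $\chi_A$ for the characteristic polynomial of $A$.

Networks have complex weights unless they are called real. Replacing each weight $a+ib$ by the block $\left[\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right]$ gives a real network of size $2N$, whose characteristic polynomial is $\chi_G\overline{\chi_G}$. Here the bar conjugates coefficients. We call this operation *doubling*.

A property is *generic* if it holds outside a proper algebraic subset. A *divisor* is a finite formal sum of points with integer coefficients. Multisets, including spectra, are written as effective divisors, meaning that the coefficients are nonnegative.

## III. The Master Curve

We first seek a replacement for the $\lambda$-plane of the one-layer theory. Put $T_k=(sI-A)^{-1}D_k$, so that
$$\chi_G/\chi_A^N=\det\Big(I-\sum_k G_k\otimes T_k\Big).$$
Over an algebraic closure $F$ of $\mathbb C(s)$, bring the $T_k$ to a common block-triangular form with irreducible diagonal blocks, and discard the zero blocks. If no block remains, every network has the spectrum of $I_N\otimes A$. We exclude this trivial case.

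Consider a remaining block $\tau=(\tau_1,\dots,\tau_q)$ of size $d$. For a word $w=k_1\cdots k_\ell$, write $\tau_w=\tau_{k_1}\cdots\tau_{k_\ell}$. By Burnside's theorem, the nonempty words span $F^{d\times d}$, so their traces are not all zero. These traces vanish above $s=\infty$, because $T_k(\infty)=0$. Hence they generate over $\mathbb C$ a field $K_\tau\neq\mathbb C$, which is the function field of a compact Riemann surface.

The trace pairing is nondegenerate, so the $K_\tau$-span of the words is a central simple algebra of dimension $d^2$. It splits by Tsen's theorem. After a similarity, $\tau$ therefore has entries in $K_\tau$.

Call two blocks equivalent if a $\mathbb C$-isomorphism of their fields matches the traces of all words.

**Definition 1.** The *master curve* $X$ is the disjoint union of these Riemann surfaces, one for each equivalence class of blocks.

We regard $\tau$ as a tuple of meromorphic matrices on $X$. For a square tuple $G$ and any tuple $U$, set
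$$\widehat U=\sum_kU_k\otimes\tau_k,\qquad f_G=\det(I-\widehat G),\qquad R_G=(I-\widehat G)^{-1}.$$
A useful network is the *cycle of $w$*: a directed cycle whose edges lie in the layers listed in $w$, with one weight equal to $t$ and the others equal to $1$. It has $f_G=\det(I-t\tau_w)$, with or without additional isolated nodes.

Finitely many traces generate all trace invariants of $d\times d$ tuples [19]. They map the components with block size $d$ birationally onto distinct curves. Thus there is a cofinite set $X^\circ\subset X$ on which the tuples $\tau(x)$ are finite, nonzero, irreducible and pairwise nonsimilar. This gives the following property.

**(P)** For distinct $x_1,\dots,x_r\in X^\circ$, the tuples $(\tau_w(x_1),\dots,\tau_w(x_r))$ with $|w|\ge2$ span the direct sum of the full matrix algebras.

Indeed, all words span that sum by the density theorem. Those of length at least two span an ideal that is nonzero in every summand.

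Next we connect $X$ to the modes. The Galois group of $F/\mathbb C(s)$ permutes the blocks up to similarity. Irreducible tuples are determined by their traces, so the orbit of $\tau$ corresponds to the embeddings of $K_\tau(s)$ over $\mathbb C(s)$. Let $\Sigma$ be the disjoint union of the surfaces with these function fields, one per orbit, counted with multiplicity. The field inclusions give finite maps $\pi:\Sigma\to\mathbb C\cup\{\infty\}$ and $\phi:\Sigma\to X$, and
$$\chi_G/\chi_A^N=\operatorname{Norm}_\pi(f_G\circ\phi).\tag{2}$$
In particular, $f_G$ does not vanish identically on any component. The *cluster* of $x\in X$ is the nonempty multiset $\Lambda(x)=\pi_*\phi^*x$. It varies continuously with $x$, and each number belongs to only finitely many clusters. We extend $\Lambda$ additively to divisors.

To handle the poles of $\tau$, we use the following result.

**Fact 1** ([15]; [16, Theorem 1.8]). Let $M_0,\dots,M_q\in\mathbb C^{d\times d}$. Either common invertible row and column operations produce a common $a\times b$ zero block with $a+b>d$, or else $I_N\otimes M_0+\sum_kG_k\otimes M_k$ is nonsingular for generic $G$ of each size $N\ge d$.

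**Lemma 1.** *There are a multiset $\Phi\subset\mathbb C$ and an effective divisor $\Theta$, meeting every component of $X$, with the following properties. For every network $G$ of size $N$, the divisor $Z(G)=\operatorname{div}f_G+N\Theta$ is effective, and*
$$\operatorname{spec}\mathcal A_G=N\Phi+\Lambda(Z(G)).\tag{3}$$
*For $N\ge n$ and generic $G$, the divisor $Z(G)$ avoids any prescribed finite set.*

*Proof.* We use a reduction familiar from the computation of degrees of determinants [20]. Fix $x\in X$. Consider invertible meromorphic matrices $L,L'$ for which $LL'$ and all $L\tau_kL'$ are finite at $x$. Choose them to minimize $\theta_x=\operatorname{ord}_x\det(LL')\ge0$. On $X^\circ$ we have $\theta_x=0$.

Suppose that the values at $x$ of $LL'$ and the $L\tau_kL'$ have a zero block as in Fact 1. Divide its $a$ rows by a local parameter, and multiply the $d-b$ columns outside it by that parameter. All entries stay finite and $\theta_x$ decreases, a contradiction. Hence $\det(LL')^Nf_G$, which is always finite at $x$, is nonzero there for generic $G$ when $N\ge n$.

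With $\Theta=\sum\theta_xx$, this proves effectivity and the last claim. On each component some cycle has nonconstant $f_G$, so $\Theta$ meets that component.

Taking divisors in (2) gives (3) with $\Phi=\operatorname{spec}A-\Lambda(\Theta)$. For generic $G$ of size $n$, the divisor $\Lambda(Z(G))$ avoids the support of $\Phi$. Thus $\Phi$ is effective and does not contain $\infty$. $\square$

By Lemma 1, the elements of $\Phi$ are exactly the eigenvalues shared by all networks. Following [1], we call them *network-invariant modes*.

**Example 1.** For $q=1$, the curve $X$ is a sphere with coordinate $\lambda=1/\tau_1$. Here $Z(G)=\operatorname{spec}G_1$ and $\Phi+\Lambda(\lambda)=\operatorname{spec}(A+\lambda D_1)$. Thus (3) is the usual decomposition, and every multiset of finite values of $\lambda$ occurs.

Call $G$ *simple* if $Z(G)$ consists of distinct points of $X^\circ$. Large generic networks are simple, because of a theorem of Helton, Klep and Volčič.

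**Fact 2** ([17, Theorem 3.4]). Let $\tau$ be a nonzero irreducible tuple over an algebraically closed field of characteristic zero. For all large $N$, the determinant $\det(I-\sum_kG_k\otimes\tau_k)$ is an irreducible polynomial in the entries of $G$.

**Lemma 2.** *There is $n_0\ge n$ such that a generic network $G$ of any size $N\ge n_0$ is simple. Moreover, the polynomials $H\mapsto f_H(x)$ on networks of size $N$, for $x\in Z(G)$, are irreducible, pairwise nonproportional, and have nonzero gradient at $G$.*

*Proof.* Over each component of $X$, consider the hypersurface $\{(G,x):x\in Z(G)\}$. By Lemma 1 it contains no fiber $x=\text{const}$. By Fact 2 it is therefore reduced and irreducible for large $N$. Its projection to $G$ is finite, hence generically unramified. Together with Lemma 1, this gives simplicity.

By the Bertini–Noether theorem, $H\mapsto f_H(x)$ is irreducible for all but finitely many $x$, and generic $Z(G)$ avoids the exceptions. The gradient vanishes on a proper closed subset of the hypersurface. The projection of that subset misses generic $G$, by dimension.

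Finally, let $x\ne y$ lie in $X^\circ$. By (P), the nonempty words span the direct sum of the two matrix algebras. Words of length at most $2n^2$ suffice, since the span grows strictly with the length until it stabilizes. One such word has different traces at $x$ and $y$. For $N\ge2n^2$ its cycle distinguishes the two polynomials, both of which have constant term $1$. $\square$

## IV. A Characterization of the Attainable Spectra

It remains to decide which divisors occur as $Z(G)$. With several layers, the points of $Z(G)$ need not move independently.

**Definition 2.** A meromorphic 1-form $\omega$ on $X$ is *conserved at size $N$* if
$$\sum_{x\in Z(G)}\int^x\omega$$
is locally constant on the networks of size $N$ for which $Z(G)$ avoids the poles of $\omega$. These forms make up a vector space $\Omega_N$. The elements of $\Omega=\bigcap_N\Omega_N$ are the *conservation laws*.

Differentiating in a direction $Y$ gives the equivalent condition
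$$\sum_x\operatorname{Res}_x(\omega\,\partial_Y\log f_G)=0,\qquad\text{where }\ \partial_Y\log f_G=-\operatorname{tr}(R_G\widehat Y).\tag{4}$$
The sum runs over the distinct points of $Z(G)$. By the residue theorem, it may instead be taken over the poles of $\omega$.

We first show that the number of constraints on $Z(G)$ stays bounded as $N$ grows. We then show that every constraint is a conservation law.

### A. The Number of Constraints

Let $G$ be simple. A *covector* $c$ on $Z(G)$ assigns a cotangent vector $c_x$ to each $x\in Z(G)$. For a function $u$ with at most simple poles at these points, put $\langle c,u\rangle=\sum_{x\in Z(G)}\operatorname{Res}_x(uc_x)$. The space
$$\mathcal N(G)=\{c:\ \langle c,\operatorname{tr}(R_G\widehat Y)\rangle=0\text{ for all }Y\}$$
is the annihilator of the image of the derivative of $G\mapsto Z(G)$. For $N\ge n_0$, let $\gamma_N$ be its least dimension, which is also its generic dimension. A form $\omega$ belongs to $\Omega_N$ exactly when its restriction to $Z(G)$ lies in $\mathcal N(G)$ for generic $G$.

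Suppose that $G$ and $H$ are simple and have disjoint divisors. The *cascade* $\left[\begin{smallmatrix}G&U\\0&H\end{smallmatrix}\right]$, formed layer by layer, has divisor $Z(G)+Z(H)$. Its matrix $R$ has diagonal blocks $R_G,R_H$ and upper block $R_G\widehat UR_H$. Its space $\mathcal N$ therefore consists of the pairs $(c,c')\in\mathcal N(G)\times\mathcal N(H)$ that satisfy
$$\langle c,u\rangle+\langle c',u\rangle=0,\qquad u=\operatorname{tr}(R_G\widehat UR_H\widehat Y),\quad\text{for all }Y.\tag{5}$$
The next lemma says that a network of bounded size can move all the points of an arbitrarily large neighbor.

**Lemma 3.** *There is $n_1\ge n_0$ with the following property. If $G$ has size at least $n_1$, $H$ has size at least $n_0$, and $(G,U,H)$ is generic, then $c=0$ in (5) forces $c'=0$. With the size conditions exchanged, $c'=0$ forces $c=0$.*

*Proof.* With $c=0$, condition (5) makes sense whenever $H$ is simple and $Z(G)$ avoids $Z(H)$. The required injectivity is a Zariski-open condition on such triples. One example for each pair of sizes is therefore enough.

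First let $H$ be simple, with size in $[n_0,2n_0)$. Choose $\ell$ so that words of length at most $\ell+1$ suffice in (P) for the points of $Z(H)$. Give $G$ a node $(w,j)$ for each node $j$ of $H$ and each nonempty word $w$ with $|w|\le\ell$. In layer $k$, draw unit edges from $j$ to $(k,j)$ and from $(w,j)$ to $(kw,j)$. These edges define $U$ and $G$.

The network $G$ is acyclic, so $f_G=1$ and $Z(G)$ avoids $X^\circ$. The block row $(w,j)$ of $R_G\widehat U$ has $\tau_w$ in column $j$ and zeros elsewhere. Let $Y$ be a single edge in layer $k$ from $(w,j)$ to a node $i$ of $H$. Then (5) reads
$$\sum_{x\in Z(H)}\operatorname{tr}\Big(\tau_{kw}(x)\operatorname{Res}_x\big(c'_x(R_H)_{ji}\big)\Big)=0 .$$
By (P), $\operatorname{Res}_x(c'_xR_H)=0$ for each $x$. Since $R_H$ has a simple pole at $x$, we get $c'=0$. Adding isolated nodes to $G$ covers all larger sizes. Only finitely many sizes of $H$ are involved, so one threshold serves them all.

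For larger $H$, take a direct sum of generic networks with sizes in $[n_0,2n_0)$, each coupled generically to the same generic $G$. Choosing $Y$ supported on one summand at a time gives the claim. The second assertion follows by transposing $\tau$ and all networks. $\square$

Lemma 3 gives $\gamma_{N+N'}\le\gamma_N$ for $N\ge n_1$ and $N'\ge n_0$. Put $\gamma=\min_{N\ge n_1}\gamma_N$. Then there is $n_2\ge n_1$ such that
$$\gamma_N=\gamma\qquad\text{for all }N\ge n_2.\tag{6}$$

### B. Constraints Are Conservation Laws

A priori, a covector in $\mathcal N(G)$ depends on the whole network. The key step is to show that its value at $x$ can be made to depend on $x$ alone.

**Lemma 4.** *For $N\ge2n_2$, we have $\Omega_N=\Omega$ and $\dim\Omega=\gamma$.*

*Proof.* In Steps 1 and 2 we fix $N\ge n_2$ and prove that $\dim\Omega_N\ge\gamma$.

*Step 1: comparing different networks.* Let $(G,U,H)$ be generic, with both networks of size $N$. By (6), the space $\mathcal N$ of the cascade has dimension at least $\gamma$. By Lemma 3, it injects into both $\mathcal N(G)$ and $\mathcal N(H)$, which have dimension $\gamma$. It is therefore the graph of an isomorphism $\iota(G,U,H):\mathcal N(G)\to\mathcal N(H)$. This isomorphism is defined by linear equations and depends algebraically on the data.

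Now take four generic networks $G^1,G^2,H^1,H^2$ of size $N$, with generic couplings $U^{ij}$ from $H^j$ to $G^i$. Write $\iota_{ij}=\iota(G^i,U^{ij},H^j)$. In any element of $\mathcal N$ for the combined network, $\iota_{ij}$ carries the $G^i$ part to the $H^j$ part. The element is thus determined by its $G^1$ part. Since the space has dimension at least $\gamma_{4N}=\gamma$, every $G^1$ part occurs. Consequently
$$\iota_{22}\,\iota_{21}^{-1}\,\iota_{11}=\iota_{12}.$$

Fix $G^1,H^1,U^{11},U^{12},U^{21}$ and $a\in\mathcal N(G^1)$. Define
$$c(G^2)=\iota_{21}^{-1}\iota_{11}a,\qquad c'(H^2)=\iota_{12}a .$$
These covectors are defined and regular on a nonempty Zariski-open set $\mathcal U$ of networks. Shrink $\mathcal U$ so that the conclusions of Lemma 2 hold on it. The pair $(c(G),c'(H))$ satisfies (5) for generic $(G,U,H)$. By continuity, it does so for every $U$ and all $G,H\in\mathcal U$ with disjoint divisors.

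*Step 2: letting two points collide.* Fix $G\in\mathcal U$ and $x\in Z(G)$. Consider the polynomial
$$\beta(H)=\operatorname{tr}\big(\operatorname{adj}(I-\widehat G)\,\widehat U\operatorname{adj}(I-\widehat H)\,\widehat Y\big)(x).$$
The first adjugate has rank one, so $\beta(G)=\partial_Uf_G(x)\,\partial_Yf_G(x)$. By Lemma 2, we can choose $U,Y$ with $\beta(G)\ne0$.

The hypersurface $\{H:f_H(x)=0\}$ is irreducible and contains $G$. Its generic point $H$ therefore lies in $\mathcal U$ and has $\beta(H)\neq0$. By Lemma 2, it also has $Z(H)\cap Z(G)=\{x\}$.

Choose $H^\nu\to H$ in $\mathcal U$, with $Z(H^\nu)$ disjoint from $Z(G)$. Use a coordinate $t$ centered at $x$, and let $t_\nu\to0$ be the nearby point of $Z(H^\nu)$. Near $x$, the function in (5) has the form
$$u=\frac{v_\nu(t)}{t(t-t_\nu)},$$
where the holomorphic functions $v_\nu$ converge uniformly to some $v$ with $v(0)\ne0$. The two colliding points contribute
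$$\frac{c'_{t_\nu}(H^\nu)\,v_\nu(t_\nu)-c_x(G)\,v_\nu(0)}{t_\nu}$$
to (5), and all other contributions stay bounded. Hence $c_x(G)=c'_x(H)$.

One generic $H$ serves any two networks in $\mathcal U$ whose divisors contain $x$. Thus $c_x(G)$ depends only on $x$. The resulting section of the cotangent bundle is defined on a cofinite set and has a constructible graph. It therefore agrees with a meromorphic form $\omega$ outside a finite set. We have $\omega|_{Z(G)}=c(G)\in\mathcal N(G)$ for generic $G$, so $\omega\in\Omega_N$. Letting $a$ run through a basis gives $\gamma$ independent forms.

*Step 3: the reverse inequality.* Let $N\ge2n_2$, and let $V\subset\Omega_N$ be finite-dimensional. Fix a generic $G$ of size $n_2$, and form cascades with generic $U$ and generic $H$ of size $N-n_2$. Each $\omega\in V$ restricts to an element of $\mathcal N(G)$. If that element is zero, Lemma 3 shows that $\omega$ vanishes on $Z(H)$. Generic $Z(H)$ meets every component and avoids any given finite set, so $\omega=0$. Hence $\dim V\le\gamma$, and $\dim\Omega_N=\gamma$.

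Finally, taking direct sums with a fixed generic network shows that $\Omega_N\subset\Omega_{N'}$ whenever $N\ge N'+n$. The spaces $\Omega_N$ with $N\ge2n_2$ therefore coincide and equal $\Omega$. $\square$

### C. Completeness of the Barriers

Fix a finite set $E\subset X$ that meets every component and contains the poles of all forms in $\Omega$. Call two effective divisors on $X\setminus E$ *congruent* if their difference bounds an integral 1-chain in $X\setminus E$ along which every $\omega\in\Omega$ has integral zero. To describe the congruence classes we use Rosenlicht's generalized Jacobian, taken componentwise.

**Fact 3** ([18, Chapter V], with Riemann–Roch). Let $\mathfrak m$ be an effective divisor with support $E$. Let $J$ be the group of divisors on $X\setminus E$, modulo divisors of functions that are $1$ modulo $\mathfrak m$. The classes of degree zero on every component form a connected commutative algebraic group. Its invariant 1-forms correspond to the forms on $X$ with poles bounded by $\mathfrak m$. Integration identifies the group with the dual of that space, modulo periods. In large degrees, effective divisors map onto the classes by a submersion whose fibers are affine spaces.

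Here is the main result.

**Theorem 1.** *For any $A,D_1,\dots,D_q$, the space $\Omega$ has finite dimension $\gamma$, and there is $N_0$ such that the following hold for all $N\ge N_0$.*

1. *The divisors $Z(G)$ of networks of size $N$ that avoid $E$ lie in a single congruence class $\mathcal F_N$. This class is an irreducible variety of dimension $N\deg\Theta-\gamma$.*
2. *Conversely, a generic member of $\mathcal F_N$ equals $Z(G)$ for a complex network $G$. The network can be chosen block tridiagonal, with blocks of size at most $N_0$.*

*Proof.* Choose $\mathfrak m$ to bound the poles of $\Omega$. For $N\ge n$, let $Q_N\subset J$ be the Zariski closure of the classes of the divisors $Z(G)$ that avoid $E$. It is irreducible, and direct sums give $Q_N+Q_{N'}\subset Q_{N+N'}$.

For all large $N$, the dimension of $Q_N$ is therefore maximal, and $Q_N+y=Q_{N+N'}$ for every $y\in Q_{N'}$. So differences of elements of $Q_{N'}$ stabilize $Q_N$. Taking $N'=N$ shows that $Q_N$ is a coset of a connected closed subgroup $J_0$. The same observation shows that $J_0$ does not depend on the large size $N$, and that every $Q_{N'}$ lies in a coset of $J_0$.

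An invariant form vanishes on $J_0$ exactly when the corresponding form on $X$ is conserved. By Lemma 4, the quotient $\mathcal J=J/J_0$ has dimension $\gamma$. By Fact 3, congruence means equality of classes in $\mathcal J$. Write $\alpha(Z)$ for the class of $Z$ in $\mathcal J$. For $N\ge n$, the class $\alpha(Z(G))$ depends only on $N$, and does so additively. Hence
$$\alpha(Z(G))=N\zeta\tag{7}$$
for a fixed $\zeta\in\mathcal J$. The set $\mathcal F_N$ is the preimage of an irreducible coset of codimension $\gamma$ under a surjective submersion with irreducible fibers. This proves part 1.

For part 2, write $N$ as a sum of sizes in $[n_2,2n_2)$. Take generic diagonal blocks $G^1,G^2,\dots$ of these sizes. Add a generic coupling from each even-numbered block to each adjacent odd-numbered block, and no other couplings.

Consider a covector that annihilates all block-tridiagonal variations of this network. It lies in $\mathcal N(G^i)$ on each block and satisfies (5) for each adjacent pair. By Lemma 3, it is determined by its part in $\mathcal N(G^1)$. Such covectors thus form a space of dimension at most $\gamma$.

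The divisors of block-tridiagonal networks therefore fill a constructible subset of $\mathcal F_N$ of full dimension. Since $\mathcal F_N$ is irreducible, that subset contains a nonempty Zariski-open set. $\square$

Theorem 1 and (3) determine the closure of the set of spectra of large networks. The number of modes grows with $N$, while the number of conservation laws does not. In addition, $O(N)$ edges give the same closure as all-to-all coupling.

## V. Implications for Network Design

### A. Stabilization and Synchronization

Let $\mathbb C_-$ be the open left half-plane. The multilayer counterpart of the master stability region is the open set
$$\mathcal S=\{x\in X\setminus E:\ \Lambda(x)\subset\mathbb C_-\}.$$
With one layer and stable invariant modes, it is enough for this set to be nonempty. In general, conservation laws may prevent all points of $Z(G)$ from entering it together.

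**Definition 3.** A *sum rule* is a real function $h$ on $X\setminus E$ with $dh=\operatorname{Re}\omega$ for some $\omega\in\Omega$.

Sum rules are harmonic, and they form a finite-dimensional real vector space. The networks of a given size whose divisors avoid $E$ form a connected set, so $\sum_{x\in Z(G)}h(x)$ depends only on the size. Direct sums of copies then show that
$$\sum_{x\in Z(G)}h(x)=N\kappa(h),\tag{8}$$
where the linear functional $\kappa$ can be evaluated on any one such network. Like Bode's integral, (8) forces an improvement at one point to be offset elsewhere. The next theorem shows that there is no further obstruction.

**Theorem 2.** *The following are equivalent.*

1. *Some real network makes $\mathcal A_G$ Hurwitz.*
2. *Some real network of size at least two, with zero row sums in every layer, gives $\mathbf x_i-\mathbf x_j\to0$ for all $i,j$ and all initial states.*
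3. *We have $\Phi\subset\mathbb C_-$, and $\kappa(h)>0$ for every nonzero sum rule $h$ that is nonnegative on $\mathcal S$.*

*Proof.* A tuple of size $N+1$ with zero row sums induces a tuple on the quotient of $\mathbb R^{N+1}$ by the constant vectors. The induced tuple governs the differences of the states, and every real tuple of size $N$ arises in this way. Thus 1 and 2 are equivalent.

Assume 1. Taking copies and perturbing gives a stable complex network whose divisor avoids $E$. By (3), $\Phi\subset\mathbb C_-$ and $Z(G)\subset\mathcal S$. Let $h$ be as in 3, and choose a component on which $h\not\equiv0$. By the minimum principle and analyticity, $h>0$ on the part of $\mathcal S$ in that component. Since $Z(G)$ meets the component, (8) gives $\kappa(h)>0$.

Assume 3. Then $\mathcal S$ meets every component, since otherwise minus the indicator function of a missed component would violate 3. By Fact 3, there are $g\in\mathcal J$ and a neighborhood $O$ of $0$ such that every element of $g+O$ is the class of a nonzero effective divisor in $\mathcal S$.

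As a real Lie group, $\mathcal J$ is the product of $\mathbb Z^r$, $\mathbb R^a$ and a compact torus, where $r$ is the number of components of $X$. Discarding the torus gives a proper homomorphism $\rho:\mathcal J\to\mathbb R^{r+a}$. Each nonzero linear functional $\lambda$ on $\mathbb R^{r+a}$ gives a sum rule $h=\lambda\circ\rho\circ\alpha$, with $\kappa(h)=\lambda(\rho(\zeta))$. This sum rule is nonzero, because the classes of points generate $\mathcal J$.

By 3, no nonzero $\lambda$ is nonnegative on both $\rho(\alpha(\mathcal S))$ and $-\rho(\zeta)$. These vectors therefore generate $\mathbb R^{r+a}$ as a convex cone. In particular,
$$-\rho(g)=\sum_i t_i\rho(g_i),\qquad t_i\ge0,\quad g_i\in\alpha(\mathcal S)\cup\{-\zeta\}.$$
The elements $y_k=kg+\sum_i\lfloor kt_i\rfloor g_i$ have bounded image under $\rho$, so they lie in a compact set. Choose $k<k'$ with $y_k-y_{k'}\in O$. The identity
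$$0=(g+y_k-y_{k'})+(k'-k-1)g+\sum_i\big(\lfloor k't_i\rfloor-\lfloor kt_i\rfloor\big)g_i$$
then says that $\alpha(Z)=N\zeta$ for a nonzero effective divisor $Z$ in $\mathcal S$ and an integer $N$. Comparing degrees gives $N\ge1$.

After passing to a multiple, $N\ge N_0$ and $Z\in\mathcal F_N$. By Theorem 1, attainable divisors are dense in $\mathcal F_N$ in the usual topology. Since $\mathcal S$ is open, some $Z(G)$ lies in $\mathcal S$. This network is stable by (3), and doubling makes it real. $\square$

A conservation law can block stabilization even when every individual mode is movable. It also need not be linear in the characteristic polynomial.

**Example 2.** Let $(C,A,B)$ be a fifth-order minimal realization of
$$P(s)=\begin{bmatrix}\dfrac{s-2}{s^2-2}&\dfrac{s}{s^2-2}\\[2mm] \dfrac{(s-1)(s-2)}{(s+1)(s^2-s-1)}&\dfrac{s-1}{s^2-s-1}\end{bmatrix}.$$
Give each channel its own layer, so that $D_k=Be_ke_k^TC$ for $k=1,2$. Then
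$$\frac{\chi_G}{\chi_A^N}=\det\begin{bmatrix}I-P_{11}G_1&-P_{12}G_1\\-P_{21}G_2&I-P_{22}G_2\end{bmatrix}.$$
For generic scalar weights, this function has a pole at each of the five eigenvalues of $A$. Thus there are no network-invariant modes.

At $s=1$ and $s=2$, the determinant equals $\det(I-G_1)$ and $\det(I-G_2)$, respectively. At $s=0$ it equals their product. Hence every network satisfies
$$\chi_G(1)\chi_G(2)=6^N\chi_G(0).$$
For $z\in\mathbb C_-$ we have $|(z-1)(z-2)/z|=|z+2/z-3|>3$. Stability would require $6^N>3^{5N}$, so no network of any size is stable.

### B. Pole Placement with Two Layers

Conservation laws can be recognized from the subsystem alone.

**Lemma 5.** *A form $\omega$ with no pole on $\Theta$ is a conservation law if and only if $\sum_p\operatorname{Res}_p(\omega\operatorname{tr}\tau_w)=0$ for every nonempty word $w$, where $p$ runs over the poles of $\omega$.*

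*Proof.* Take the sum in (4) over the poles of $\omega$. Differentiating the cycle of $w$ at $t=0$ gives necessity. Conversely, the Taylor coefficients of $\operatorname{tr}(R_G\widehat Y)$ at $G=0$ are linear combinations of the functions $\operatorname{tr}\tau_w$. Thus (4) holds near $G=0$, and everywhere by analytic continuation. $\square$

We apply this test to a small change in the model of [1]. Let $(C,A,B)$ have $m\ge2$ input-output channels. Split them into two nonempty groups, so that $BC=B_1C_1+B_2C_2$, and put $D_k=B_kC_k$. The choice $G_1=G_2$ recovers the one-layer model.

**Theorem 3.** *Let $n\ge4$, and let the real triple $(C,A,B)$ be generic. For all sufficiently large $N$, a generic monic complex polynomial of degree $nN$ is the characteristic polynomial of a complex two-layer network of size $N$. Likewise, almost every real monic polynomial of degree $2nN$ without real roots is attained by a real two-layer network of size $2N$. In both cases, the number of neighbors per node can be bounded independently of $N$.*

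*Proof.* First let $m=2$. Put $P=C(sI-A)^{-1}B$ and $\eta=P_{12}P_{21}$. Let $W$ be the Riemann sphere with the eigenvalues of $A$ removed. We claim that the following hold on a nonempty Zariski-open set of triples.

- (a) The eigenvalues of $A$ are distinct and are poles of $P_{11}$, and neither $\eta$ nor $\det P$ vanishes identically.
- (b) The map $\psi=(P_{11},P_{22},\eta):W\to\mathbb C^3$ is an injective immersion.
- (c) At the zeros of $\eta$ in $W$, the function $P_{11}$ takes distinct values and has nonzero differential.

Condition (a) is clearly generic. For the others, fix $(A,C)$ such that $C$ and $CA$ together have four independent rows. For distinct finite $\mu,\mu'\in W$, the linear maps
$$B\mapsto(P(\mu),P(\mu')),\qquad B\mapsto(P(\mu),P'(\mu))$$
are then onto $\mathbb C^8$.

A failure of injectivity in (b) or (c) at $(\mu,\mu')$ has codimension three in $B$, and there are only two parameters $\mu,\mu'$. A failure of a differential condition at $\mu$ requires $P_{11}'=P_{22}'=0$ or $P_{11}'=\eta=0$ there. A coincidence between $\mu$ and $\infty$ requires $P_{11}(\mu)=\eta(\mu)=0$. These have codimension two, with only one parameter. At $\infty$, the differential of $P_{11}$ is nonzero when $(CB)_{11}\neq0$. This proves the claim.

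Under (a), the only nonzero block is $\tau_k=e_ke_k^TP$. The traces of its nonempty words are the positive powers of $P_{11}$, the positive powers of $P_{22}$, and the monomials $\eta^jP_{11}^aP_{22}^b$ with $j\ge1$.

The map $\psi$ is proper by (a), so it is a closed embedding by (b). Its coordinates therefore generate the ring $\mathcal O$ of rational functions with no poles in $W$. Hence $X$ is the $s$-sphere and $\Lambda(x)=x$. By (a), $\Theta=\operatorname{spec}A$ and $\Phi=0$.

By (c), polynomials in $P_{11}$ represent every class in $\mathcal O/\eta\mathcal O$. The traces and the constants thus span $\mathcal O$ as a vector space.

Let $\omega\in\Omega$. Replacing $A$ by $A+gD_1$ merely translates $G_1$. For all but finitely many $g$, this replacement preserves (a)–(c) and moves $\operatorname{spec}A$ off the poles of $\omega$. Lemma 5 and the residue theorem then give $\sum_p\operatorname{Res}_p(u\omega)=0$ for every $u\in\mathcal O$. The finite jets of $u$ at these poles can be chosen freely, so $\omega$ has no poles. A holomorphic form on the sphere is zero. Thus $\gamma=0$, and Theorem 1 gives the complex assertion.

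Now let $m>2$. For a fixed $N$, it is a Zariski-open condition on $(C,A,B)$ that the derivative of $G\mapsto\chi_G$ has rank $nN$ somewhere. For a suitable $N$ the condition is nonempty, as is seen by setting all but one channel in each group to zero. When it holds, (3) forces $\deg\Theta=n$. The points of $Z(G)$ then move independently, so $\Omega=0$. Theorem 1 again applies to all large sizes.

Finally, $p\mapsto p\bar p$ maps the monic complex polynomials of degree $nN$ onto a set containing all the real polynomials in the statement. It is a polynomial map between real spaces of equal dimension, so it sends null sets to null sets. Doubling completes the proof. $\square$

### C. Controllability

Clusters and conservation laws restrict the spectrum, but they do not obstruct generic controllability when the couplings act through the input matrix. In this sense, the dichotomy of [1] persists for several layers.

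**Corollary 1.** *Let the range of every $D_k$ lie in that of $B\in\mathbb R^{n\times m}$, and let $M$ subsystems be actuated through $B$. If $\Phi\ne0$, controllability requires $Mm\ge N$, for every network. If $\Phi=0$, a generic network of size $N\ge n_0$ is controllable from any one subsystem.*

*Proof.* If $\mu\in\Phi$, Fact 1 gives a zero block with $a+b>n$ for $(A-\mu I,D_1,\dots,D_q)$. Hence $\mathcal A_G-\mu I$ has corank at least $N$, and the Hautus test gives $Mm\ge N$.

Let $\Phi=0$, and take $G$ as in Lemma 2. Suppose that $(\mathcal A_G,e\otimes B)$ is uncontrollable for every $e\in\mathbb C^N$. Each eigenvalue is uncontrollable on an algebraic set of vectors $e$, so a single eigenvalue $\mu$ is uncontrollable for all $e$. It survives every perturbation $G_k\to G_k+\varepsilon ey_k^T$, because this is a state feedback.

These rank-one directions form an irreducible set that spans all directions. By Lemma 2, a generic one moves every point of $Z(G)$. Then (3) shows that $\mu$ is not an eigenvalue for small $\varepsilon\ne0$, a contradiction.

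So some $e$ gives controllability. A simultaneous similarity of the layers turns $e$ into any desired coordinate vector, and controllability is a Zariski-open condition. $\square$

### D. Discussion

Several points clarify the scope of the results.

- With one layer, $\Omega=0$, and Theorem 2 reduces to the existence of a stabilizing complex gain, as in [3]. Conservation laws arise only when there are several layers.
- The equivalence of 1 and 3 in Theorem 2 holds, with the same proof, for any open region of admissible eigenvalues that is symmetric about the real axis. This covers discrete-time stability and prescribed decay rates.
- The barriers apply to every network, including undirected and nonnegatively weighted ones. The converse statements use directed weights of arbitrary sign, and we do not prove them for those restricted classes.
- Theorem 1 attains generic admissible divisors exactly and approximates the remaining ones. No explicit bound on $N_0$ or on computational cost is claimed.
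- The master curve decides which spectra can be achieved. Finding $Z(G)$ for a particular large network is still an eigenvalue problem of growing size.
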